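# A Short Proof of the Approximate Strong KKT Condition in Nonsmooth Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

Golestani's theorem states that every local efficient solution of a finite dimensional multiobjective program, with locally Lipschitz objectives, inequality constraints and equality constraints, satisfies the approximate strong Karush-Kuhn-Tucker (ASKKT) condition. We give a short proof under exactly these hypotheses. A small sphere is covered by means of finitely many Lagrangians, and their maximum is minimized. No scalarization theorem, sequence of penalty problems or convergence argument for their minimizers is needed. We also show by an example that cone-continuity regularity does not always turn an ASKKT point into a strong KKT point. It does so if the objectives have convex subdifferentials at the point and the cones are formed with the constraints active there.

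*Keywords:* Multiobjective programming, efficient solution, approximate KKT conditions, limiting subdifferential.

*2020 Mathematics Subject Classification:* 90C46, 90C29, 90C30, 49J52.

## 1. Introduction

The Karush-Kuhn-Tucker (KKT for short) condition can fail at a minimizer when no constraint qualification holds. Its approximate version (AKKT for short) asks only for nearly stationary points converging to the minimizer. Andreani et al. [1] showed that this version is always necessary in smooth scalar programming. The passage back to the KKT condition is governed by the cone-continuity property [2].

Giorgi et al. [6] carried the AKKT condition over to smooth multiobjective problems, and Tuyen et al. [13] to locally Lipschitz ones. In those results some objectives may receive a zero multiplier. The approximate strong KKT (ASKKT for short) condition of Feng and Li [4] excludes this by requiring every objective multiplier to be at least one. They proved its necessity at local efficient solutions of smooth problems with inequality constraints. Golestani [7, Theorem 3.4] extended the statement to locally Lipschitz data and equality constraints, using the limiting subdifferential.

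The argument in [7] has four stages. The problem is scalarized by a theorem of Wendell and Lee [14]. A sequence of quadratic penalty problems is formed. Their minimizers are shown to converge by a theorem of Fiacco and McCormick [5]. Finally, the penalty function is subdifferentiated term by term. The same penalty scheme, with the convergence proved by a subsequence argument, is used in [13, Theorem 3.1], in Mehlitz [10, Proposition 2.2], and in the elementary smooth treatment of Haeser and dos Santos [8].

In this paper we prove Golestani's theorem from two observations. The Lagrangians allowed by the ASKKT condition form a convex set. Moreover, at each point near an efficient solution, one of them is at least as large as it is at the solution. Compactness of a sphere and the standard rules for a maximum and a sum then finish the proof. Since only admissible Lagrangians ever occur, there are no multiplier formulas to compute and no sign or complementarity conditions to verify afterwards.

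The individual devices are known. Forcing an interior minimum by positivity on a fixed small sphere, with the help of a squared norm, is McShane's idea [9]. A maximum of Lagrangians, over normalized multipliers and together with Ekeland's principle, appears in Clarke's proof of the Fritz John rule [3, Theorem 6.1.1]. Pérez-Aros [12] studies general suprema through the maxima of finite subfamilies. Our contribution is to combine these devices on the unbounded set of ASKKT multipliers.

Section 2 fixes the notation and states the calculus rules. Section 3 contains the proof, followed by a short discussion of the passage to the strong KKT condition.

## 2. Notations and preliminaries

The space $\mathbb R^\ell$ carries the Euclidean norm, and $u\leqq v$ means that $u_i\le v_i$ for all $i$. Let $\varphi:\mathbb R^\ell\to\mathbb R$ be locally Lipschitz. A vector $\xi$ is a *Fréchet subgradient* of $\varphi$ at $z$ if
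$$\varphi(x)\ge\varphi(z)+\langle\xi,x-z\rangle+o(\|x-z\|)\qquad (x\to z).$$
The *limiting subdifferential* $\partial\varphi(z)$ consists of all limits of Fréchet subgradients at points tending to $z$. This agrees with the definition by normal cones used in [7], and it gives $\{\nabla\varphi(z)\}$ when $\varphi$ is $C^1$. We abbreviate
$$\partial^{\pm}\varphi(z):=\partial\varphi(z)\cup\partial(-\varphi)(z).$$

The following facts are standard; see [11], in particular Proposition 1.114, Theorem 3.46(ii) and Theorem 3.36 for the first three.

**Proposition 2.1.** *Let $\varphi,\varphi_1,\dots,\varphi_N:\mathbb R^\ell\to\mathbb R$ be locally Lipschitz and let $z\in\mathbb R^\ell$.*

(1) *If $z$ is a local minimizer of $\varphi$, then $0\in\partial\varphi(z)$.*

(2) *Each element of $\partial(\max_a\varphi_a)(z)$ belongs to $\partial\psi(z)$ for some convex combination $\psi$ of $\varphi_1,\dots,\varphi_N$.*

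(3) *If $t_1,\dots,t_N\ge0$, then $\partial(\sum_a t_a\varphi_a)(z)\subset\sum_a t_a\,\partial\varphi_a(z)$.*

(4) *The map $\partial\varphi$ has nonempty values, is locally bounded and has a closed graph.*

We study the problem
$$\text{(MOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\leqq0,\quad h(x)=0,$$
where the components $f_i$ $(i\in I)$, $g_j$ $(j\in J)$ and $h_s$ $(s\in K)$ are finitely many locally Lipschitz functions on $\mathbb R^\ell$. Its feasible set is $S$, and $J(\bar x):=\{j\in J: g_j(\bar x)=0\}$.

**Definition 2.2.** A point $\bar x\in S$ is a *local efficient solution* if, for $x\in S$ near $\bar x$, the inequality $f(x)\leqq f(\bar x)$ forces $f(x)=f(\bar x)$. It is a *local weak efficient solution* if no $x\in S$ near $\bar x$ has $f_i(x)<f_i(\bar x)$ for all $i$.

Given $\bar x\in S$, we call $(\lambda,\mu,\nu)$ *admissible* if
$$\lambda_i\ge1\ \ (i\in I),\qquad \mu_j\ge0\ \ (j\in J(\bar x)),\qquad \mu_j=0\ \ (j\notin J(\bar x)),\qquad \nu_s\in\mathbb R\ \ (s\in K).$$
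For any multipliers we write
$$M(x;\lambda,\mu,\nu):=\sum_{i\in I}\lambda_i\,\partial f_i(x)+\sum_{j\in J}\mu_j\,\partial g_j(x)+\sum_{s\in K}\nu_s\,\partial^{\pm}h_s(x).$$

**Definition 2.3.** A point $\bar x\in S$ satisfies the *strong KKT* (SKKT for short) condition if $0\in M(\bar x;\lambda,\mu,\nu)$ for some admissible $(\lambda,\mu,\nu)$.

Rescaling the multipliers gives the equivalent form with $\lambda_i>0$ and $\sum_i\lambda_i=1$.

## 3. Necessary condition

**Definition 3.1** ([7, Definition 3.1]). A point $\bar x\in S$ satisfies the *ASKKT condition* if there are points $x^k\to\bar x$, admissible multipliers $(\lambda^k,\mu^k,\nu^k)$ and vectors $d^k\in M(x^k;\lambda^k,\mu^k,\nu^k)$ with $d^k\to0$.

In [7] the multipliers of inactive constraints have to vanish only for large $k$, which is the same condition after dropping finitely many terms. Replacing $\lambda_i^k\ge1$ by $\lambda_i^k\ge0$ and $\sum_i\lambda_i^k=1$ gives the *AKKT condition*.

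**Theorem 3.2.** *Every local efficient solution $\bar x$ of* (MOP) *satisfies the ASKKT condition.*

**Proof.** After translations, $\bar x=0$ and $f(0)=0$. Let $\mathcal L$ be the set of Lagrangians
$$L=\sum_{i\in I}\lambda_if_i+\sum_{j\in J}\mu_jg_j+\sum_{s\in K}\nu_sh_s$$
with admissible multipliers. This set is convex, and its members vanish at $0$. Take any $r>0$ so small that the implication in Definition 2.2 holds on the closed ball $\|x\|\le r$ and the constraints inactive at $0$ are satisfied there.

*For each $x$ on the sphere $\|x\|=r$, some $L\in\mathcal L$ has $L(x)\ge0$.* Indeed, if one of the functions $f_i$, $g_j$ $(j\in J(0))$, $\pm h_s$ is positive at $x$, add a large multiple of it to $\sum_if_i$. If none is, then $x\in S$ and $f(x)\leqq0$, so $f(x)=0$ and $L=\sum_if_i$ will do.

Hence the open sets $\{x: L(x)+\|x\|^2>0\}$, $L\in\mathcal L$, cover the sphere. Choose a finite subcover, given by $L_1,\dots,L_N$. The function
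$$\varphi:=\max_{1\le a\le N}\big(L_a+\|\cdot\|^2\big)$$
is positive on the sphere and zero at the origin. Its minimum over the closed ball is therefore attained at a point $z$ with $\|z\|<r$. By Proposition 2.1(1),(2) and the convexity of $\mathcal L$,
$$0\in\partial\big(L+\|\cdot\|^2\big)(z)\quad\text{for some }L\in\mathcal L. \tag{1}$$
Let $(\lambda,\mu,\nu)$ be admissible multipliers of this $L$. Writing $\nu_sh_s=|\nu_s|(\pm h_s)$ and applying Proposition 2.1(3), we obtain
$$-2z\in M(z;\lambda,\mu,|\nu|),$$
where $|\nu|:=(|\nu_s|)_{s\in K}$. Since $\|z\|<r$ and $r$ is arbitrarily small, this is the ASKKT condition. □

**Remark 3.3.** The maximum rule is only a convenience, since (1) can also be obtained from the definition of $\partial$ by the usual exponential smoothing. Put $\varphi_a:=L_a+\|\cdot\|^2$ and choose $t>0$ with $e^{t\varphi}>N$ on the sphere. Then $\Phi:=\sum_ae^{t\varphi_a}$ equals $N$ at the origin and exceeds $N$ on the sphere, so it has a local minimizer $z$ with $\|z\|<r$. Consider the convex combination
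$$\psi:=\sum_a\frac{e^{t\varphi_a(z)}}{\Phi(z)}\,\varphi_a .$$
As the $\varphi_a$ are Lipschitz near $z$, Taylor's formula for the exponential gives
$$0\le\Phi(x)-\Phi(z)=t\,\Phi(z)\big(\psi(x)-\psi(z)\big)+O(\|x-z\|^2)\qquad(x\to z).$$
Thus $0$ is a Fréchet subgradient of $\psi$ at $z$, which is (1). The sum rule is then the only calculus rule in the proof.

**Remark 3.4.** In (1) each $f_i$ has a single coefficient before any subdifferential is split. This matters because $\partial f_i(z)$ need not be convex. The computation in [7] treats $f_i$ separately as an objective and as a penalized constraint, and then replaces $\partial f_i(z)+c\,\partial f_i(z)$ by $(1+c)\,\partial f_i(z)$. For $f_i(x)=-|x|$, $z=0$ and $c=1$, these sets are $\{-2,0,2\}$ and $\{-2,2\}$. That step can be repaired by grouping the two terms before differentiating. In the proof above the issue does not arise.

**Remark 3.5.** The same proof gives the AKKT condition at every local weak efficient solution, which is the first assertion of [13, Theorem 3.1]. Let $\lambda$ range over the unit simplex in the definition of $\mathcal L$. Only the italicized claim has to be checked again. If $f_i(x)\ge0$ for some $i$, take $L=f_i$. Otherwise $x$ is infeasible, and we add a large multiple of a violated constraint, with the appropriate sign, to $f_1$. We do not claim the additional relations between multipliers and constraint values that the penalty method yields in [13].

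We close with the passage from the ASKKT condition to the SKKT condition. For fixed $\bar x\in S$ and arbitrary $x\in\mathbb R^\ell$, let $\mathcal D(x)$ be the union of the sets $M(x;\lambda,\mu,\nu)$ over all $\lambda\geqq0$, all $\nu$, and all $\mu\geqq0$ vanishing outside $J(\bar x)$.

**Definition 3.6.** The *cone-continuity regularity* (CCR for short) holds at $\bar x$ if $x^k\to\bar x$, $v^k\in\mathcal D(x^k)$ and $v^k\to v$ imply $v\in\mathcal D(\bar x)$.

In [7] the cone is defined at feasible points $x$, with $J(x)$ in place of $J(\bar x)$. We keep $J(\bar x)$ because the points of an ASKKT sequence may be infeasible. It is asserted in [7, Theorem 3.11] that the ASKKT condition and the CCR imply the SKKT condition. The next example shows that a further hypothesis is needed. It has no constraints, so the two definitions of the cone coincide.

**Example 3.7.** Let $f(x)=(-|x|,\,x^2)$ on $\mathbb R$. The point $0$ is the unique minimizer of $f_2$, so it is efficient and satisfies the ASKKT condition. Explicitly, one can take $x^k=1/k$, $\lambda^k=(2,k)$ and $d^k=0$. Since $\partial f_1(0)=\{-1,1\}$ and $\partial f_2(0)=\{0\}$, we have $\mathcal D(0)=\mathbb R$, and the CCR holds. However, the SKKT condition would require $0\in\{-\lambda_1,\lambda_1\}$ with $\lambda_1\ge1$.

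**Proposition 3.8.** *Suppose that $\bar x\in S$ satisfies the ASKKT condition and the CCR of Definition 3.6, and that $\partial f_i(\bar x)$ is convex for every $i\in I$. Then $\bar x$ satisfies the SKKT condition.*

**Proof.** Let $\xi_i^k\in\partial f_i(x^k)$ be the subgradients occurring in $d^k$. By Proposition 2.1(4), we may pass to a subsequence along which $\xi_i^k\to\xi_i\in\partial f_i(\bar x)$ for all $i$. Since $\lambda_i^k\ge1$, we have $d^k-\sum_i\xi_i^k\in\mathcal D(x^k)$. The CCR gives $-\sum_i\xi_i\in\mathcal D(\bar x)$, that is,
$$0\in\sum_{i\in I}\big(\xi_i+c_i\,\partial f_i(\bar x)\big)+\sum_{j\in J(\bar x)}\mu_j\,\partial g_j(\bar x)+\sum_{s\in K}\nu_s\,\partial^\pm h_s(\bar x)$$
for some $c_i\ge0$, $\mu_j\ge0$ and $\nu_s\in\mathbb R$. By convexity, $\xi_i+c_i\,\partial f_i(\bar x)\subset(1+c_i)\,\partial f_i(\bar x)$. The SKKT condition follows with $\lambda_i=1+c_i$. □

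## References

[1] R. Andreani, G. Haeser, J. M. Martínez: *On sequential optimality conditions for smooth constrained optimization*, Optimization 60/5 (2011) 627–641.

[2] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva: *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optimization 26/1 (2016) 96–110.

[3] F. H. Clarke: *Optimization and Nonsmooth Analysis*, 2nd edition, SIAM, Philadelphia (1990).

[4] M. Feng, S. Li: *An approximate strong KKT condition for multiobjective optimization*, TOP 26/3 (2018) 489–509.

[5] A. V. Fiacco, G. P. McCormick: *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, 2nd edition, SIAM, Philadelphia (1990).

[6] G. Giorgi, B. Jiménez, V. Novo: *Approximate Karush-Kuhn-Tucker condition in multiobjective optimization*, J. Optimization Theory Appl. 171/1 (2016) 70–89.

[7] M. Golestani: *Approximate solutions to nonsmooth multiobjective programming problems*, Minimax Theory Appl. 7/1 (2022) 119–130.

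[8] G. Haeser, D. O. dos Santos: *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335 (2024).

[9] E. J. McShane: *The Lagrange multiplier rule*, Amer. Math. Monthly 80/8 (1973) 922–925.

[10] P. Mehlitz: *Asymptotic regularity for Lipschitzian nonlinear optimization problems with applications to complementarity-constrained and bilevel programming*, arXiv:2105.01985 (2021).

[11] B. S. Mordukhovich: *Variational Analysis and Generalized Differentiation. I: Basic Theory*, Springer, Berlin (2006).

[12] P. Pérez-Aros: *Subdifferential formulae for the supremum of an arbitrary family of functions*, arXiv:1801.00724 (2018).

[13] N. V. Tuyen, J.-C. Yao, C.-F. Wen: *A note on approximate Karush-Kuhn-Tucker conditions in locally Lipschitz multiobjective optimization*, Optimization Letters 13/1 (2019) 163–174.

[14] R. E. Wendell, D. N. Lee: *Efficiency in multiple objective optimization problems*, Math. Programming 12/1 (1977) 406–414.
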